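# Worst Case Sets of Influence for Pivoted QR Selection in Meshless Finite Difference Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that selecting a sparse subset of a set of influence by pivoted QR factorization of the weighted polynomial collocation matrix may increase the growth function by a factor $2^{(1-o(1))\nu}$, where $\nu$ is the dimension of the polynomial space. This matches the upper bound $2^\nu-1$ in the exponent, and the loss occurs in the actual differentiation error of a monomial. The result holds in exact arithmetic, in any fixed number $d\ge2$ of variables as the polynomial order tends to infinity, for every operator of fixed positive order at the center and every polynomial basis. The nodes depend on the basis and the operator, and are strongly clustered.

## 1 Introduction

Each row of the system matrix of a meshless finite difference method comes from a numerical differentiation formula

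$$Df(z)\approx\sum_{y\in Y}w_yf(y),\qquad D=\sum_{|\alpha|\le\kappa}c_\alpha\partial^\alpha,\tag{1}$$

on a finite *set of influence* $Y\subset\mathbb R^d$. The formula is usually required to be exact on the space $\Pi^d_q$ of polynomials of total degree less than $q$, whose dimension is $\nu=\nu_{q,d}=\binom{q-1+d}{d}$. To keep the matrix sparse, one wants to replace $Y$ by a subset of at most $\nu$ nodes with little loss of accuracy.

Linear programming finds such a subset without increasing the standard error bound, the *growth function* [6]. As a cheaper alternative, Davydov [3] proposed a QR factorization with column pivoting of a weighted collocation matrix, related to the method of [11] for choosing interpolation points. It performs well in experiments [4, 5]. However, the estimate of the loss in [3] involves the computed triangular factor, and leaves open how large the loss can be.

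For general matrices column pivoting may lose an exponential factor, as Kahan's example shows [8, 7]. Greedy interpolation attains a similar bound in a specially designed function space [9], and matrices with orthonormal rows on which pivoting fails have recently been constructed in [2]. These examples do not decide the question. Once a polynomial basis is fixed, the roughly $\nu$ entries of a column depend on only $d$ parameters. Moreover, polynomial structure can prevent exponential growth: the greedily chosen Leja points of an interval have polynomially bounded Lebesgue constants [1].

In this paper we show that the structure does not help in the worst case. For fixed $d\ge2$ and $\kappa\ge1$, large $q$, and any basis, we construct sets of influence on which the algorithm of [3] loses a factor $2^{\nu-O(q^{d-1/2})}$. This includes the Laplacian in the plane with the monomial basis. Since $\nu\sim q^d/d!$, the base 2 of the general upper bound cannot be lowered. The nodes are clustered on many scales, and we make no claim about quasi-uniform nodes, small $q$, or floating point computation. The precise result is Theorem 1, stated after the construction.

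## 2 Consistency error of pivoted QR selection

Let $z=0$ and $q>\kappa$, and let $\|\cdot\|$ be the Euclidean norm. By [6], the growth function $\rho(Y)=\rho_{q,D}(0,Y)$ is the minimum of $\sum_y|w_y|\|y\|^q$ over all formulas (1) that are exact on $\Pi^d_q$. The error of an exact formula is at most this sum times a seminorm of $f$ of order $q$. We only need the monomial $f(y)=y_1^q$, where $y=(y_1,\dots,y_d)$. Its seminorm is one, and the estimate is immediate since $Df(0)=0$.

The algorithm of [3] has two cases. If $0\notin Y$, let $p_1,\dots,p_N$ be a basis of $\Pi^d_q$, so that $N=\nu$. If $0\in Y$, let it be a basis of $\{p\in\Pi^d_q:p(0)=0\}$, so that $N=\nu-1$, and determine $w_0$ by exactness for constants. In both cases exactness means

$$\sum_{y\in Y\setminus\{0\}}v_ya(y)=b,\qquad a(y):=\|y\|^{-q}[p_i(y)]_{i=1}^N,\quad b:=[Dp_i(0)]_{i=1}^N,\tag{2}$$

where $v_y=\|y\|^qw_y$. Thus $\rho(Y)$ is the least $\|v\|_1$ subject to (2).

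The *residual* of a column is its component orthogonal to the pivots chosen so far. Column pivoting chooses a column with the largest residual, until all residuals vanish. Ties may be resolved arbitrarily. The algorithm returns the unique solution $v^\circ$ of (2) supported on the pivots, with weights $w^\circ$ and set of influence $Y^\circ$. By uniqueness, $\rho(Y^\circ)=\|v^\circ\|_1$. The estimate of [3] is

$$\rho(Y^\circ)\le|Y^\circ|^{1/2}\big(1+\|R_1^{-1}R_2\|_2^2\big)^{1/2}\rho(Y),\tag{3}$$

where $[R_1\ R_2]$, with $R_1$ square, consists of the leading rows of the triangular factor needed to solve (2).

We use three elementary properties of column pivoting.

**(P1)** If there are $r$ pivots, then every column is a combination of them whose coefficients have 1-norm at most $2^r-1$. Indeed, each diagonal entry of the triangular factor dominates its row, so back substitution bounds the $i$-th coefficient by $2^{r-i}$.

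**(P2)** Suppose that the Gram matrices of the residuals after some step converge, up to scalar factors, to a matrix of rank $r$. Then, close to the limit, the next $r$ pivots form a possible pivot sequence for the limit. Indeed, there are finitely many sequences, and the inequalities defining a pivot sequence pass to the limit step by step.

**(P3)** Regard the columns as functionals $\varphi$ on a Euclidean space. The residual of the next pivot, divided by its squared norm, will be called the *Newton element*. It has minimal norm among all $p$ that are annihilated by the earlier pivots and satisfy $\max_\varphi|\varphi(p)|=1$. For the Newton element this maximum is attained by the next pivot.

Applying (P1) to each column in an optimal solution of (2) gives

$$\rho(Y^\circ)\le(2^N-1)\,\rho(Y).\tag{4}$$

For comparison, the strong rank-revealing factorization of [7] can bound all coefficients in (P1) by 2, which replaces $2^N-1$ by $2N$.

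## 3 Pivoting near a line

We first find a divided difference whose coefficients nearly halve from one node to the next. This is the pattern behind Kahan's example.

**Lemma 1.** *Let $k\ge2$ and $K=k^2+4k+6$. There are distinct $\tau_1,\dots,\tau_K\in\mathbb R$ such that the numbers $\mu_j=C\prod_{i\ne j}(\tau_j-\tau_i)^{-1}$, with $C>0$ chosen so that $\sum_j|\mu_j|=2$, satisfy*

$$|\mu_j|<\sum_{i>j}|\mu_i|\quad(j<K),\qquad|\mu_K|<2^{-k^2}.\tag{5}$$

*Proof.* Define the *mass* of a node in a finite set as the reciprocal of the product of its distances to the other nodes. Put $r=k+3$, and consider

$$x_0=0,\quad x_1=1,\quad x_{i+1}=\lambda_ix_i,\qquad\lambda_i\in[2,2^{r+4}],\quad1\le i<k.$$

For $i\ge1$ the reciprocal mass of $x_i$ is $\Gamma_ix_i^i\prod_{j>i}x_j$, where $\Gamma_i$ depends continuously on $\lambda$ and

$$1\ge\Gamma_i\ge\prod_{j\ge1}(1-2^{-j})^2>1/16.$$

The ratio of the masses of $x_i$ and $x_{i+1}$ is $\lambda_i^i\Gamma_{i+1}/\Gamma_i$. The map with components $(2^r\Gamma_i/\Gamma_{i+1})^{1/i}$ sends the cube $[2,2^{r+4}]^{k-1}$ into itself. By Brouwer's theorem it has a fixed point, at which all these ratios equal $2^r$. The mass of $x_0$ does not exceed that of $x_1$.

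Place $r$ shrunken copies of this set and one shrunken copy of $\{-1,0,1\}$ at distinct locations. This gives $r(k+1)+3=K$ nodes. As the copies shrink, the masses in a copy with $j+1$ nodes are asymptotic to the original masses times a constant times the $(-j)$-th power of its scale. We may therefore choose the scales so that, after a common normalization, the masses of the copies of $x_1$ tend to $1,\frac12,\dots,2^{1-r}$, and those of the triple to $2^{-L},2^{1-L},2^{-L}$, where $L=rk-1$.

List first the copies of $x_0$, whose limit masses are at most one. List the other nodes so that their limit masses are

$$1,\ \tfrac12,\ \dots,\ 2^{-L},\quad2^{-L},\ 2^{-L},\ 2^{1-L}.$$

Every limit mass except the last is strictly less than the sum of its successors. The total exceeds 2, and $L-1\ge k^2$. Hence (5) holds close to the limit. ∎

We now show that a few points near a line force the pivoting to reject $\tau_K$, whatever the inner product. It is essential that the same points work for many consecutive polynomial orders.

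Fix $M\ge1$ and $J\ge K+M-1$. For a large number $S$ and $n=J+1+l$, $1\le l\le M$, define the set of $n$ nodes

$$T_n=\{\tau_1,\dots,\tau_K\}\cup\{S,2S,\dots,(J+1-K)S\}\cup\{-S,\dots,-lS\}.$$

Equip $\Pi^1_n$ with the maximum norm on $T_n$. Let $\Lambda_n$ be the multiple of the divided difference on $T_n$ in which $f(\tau_K)$ has coefficient $\mu_K$. On $\Pi^1_n$ it is a nonzero multiple of the leading coefficient.

A *$\gamma$-family* is a finite family of functionals on $\Pi^1_n$ consisting of

- a member $\varphi_*$ within distance $\gamma$ of $\Lambda_n$ or $-\Lambda_n$;
- for each $\xi\in T_n$, a member $\varphi_\xi$ within distance $\gamma$ of evaluation at $\xi$;
- possibly further members of norm at most $\gamma$.

Denote the nodes $\tau_1,\dots,\tau_{K-1},S,\dots,(J+1-K)S$, in this order, by $\xi_1,\dots,\xi_J$. Define $\Omega\in\Pi^1_{J+1}$ by

$$\Omega(\tau_j)=\operatorname{sign}\mu_j\quad(1\le j\le K),\qquad\Omega(iS)=(-1)^iS^{-1/2}\quad(1\le i\le J+1-K).$$

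These values alternate in sign along the real line, so $\Omega$ has $J$ distinct real zeros $\xi_1',\dots,\xi_J'$.

For a finite set $X$ in a plane, put $I_n(X)=\{p\in\Pi^2_n:p|_X=0\}$. We call $X$ *$n$-independent* if $\Pi^2_n$ interpolates arbitrary data on $X$. In coordinates $(\xi,s)$, the *trace* of $p$ is $p(\cdot,0)$. If $X$ is $(n-1)$-independent and misses the line $s=0$, then every $f\in\Pi^1_n$ is the trace of an element $f(\xi)-s\,p(\xi,s)$ of $I_n(X)$.

**Lemma 2.** *Given $k,M,J$ as above, there are $S$ and $\gamma>0$ with the following property. Let $X$ be $(J-1)$-independent and miss the line $s=0$, and put*

$$X_\varepsilon=X\cup\big\{(\xi_j,\varepsilon^j),\ \big(\xi_j',\varepsilon^{J+1}(\xi_j'-\tau_K)\big):1\le j\le J\big\}.$$

*Let $J+2\le n\le J+M+1$. Fix any Euclidean norm on $I_n(X)$ and any $\gamma$-family, acting on traces. Then for all small $\varepsilon>0$ the set $X_\varepsilon$ is $n$-independent, and the pivots of the family restricted to $I_n(X_\varepsilon)$ are exactly $\varphi_*$ and the $\varphi_\xi$ with $\xi\ne\tau_K$.*

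*Proof.* First fix a large $S$ and $\gamma<1/2$. For $0\le i\le J$ let

$$F_i=\Omega\,\Pi^1_{l+1}+\{f\in\Pi^1_n:f(\tau_K)=0,\ f(\xi_j)=0\text{ for }j>i\}.$$

Thus $f\in\Pi^1_n$ belongs to $F_i$ if and only if some $f_1\in\Pi^1_{n-1}$ satisfies

$$f(\xi_j')+(\xi_j'-\tau_K)f_1(\xi_j')=0\quad(1\le j\le J),\qquad f_1(\xi_j)=0\quad(j>i).\tag{6}$$

We claim that $F_i$ is the set of limits, as $\varepsilon\to0$, of traces of polynomials

$$p\in I_n(X_\varepsilon),\qquad\|p\|=O(\varepsilon^{-J-1-i}).\tag{7}$$

Suppose that the traces of such polynomials converge to $f$ along a sequence, and put $f_1=\varepsilon^{J+1}\partial_sp(\cdot,0)$. Taylor expansion in $s$ at the points of $X_\varepsilon\setminus X$ gives

$$p(\xi_j',0)+(\xi_j'-\tau_K)f_1(\xi_j')=O(\varepsilon^{J+1-i}),\qquad f_1(\xi_j)=O(\varepsilon^{J+1-j}+\varepsilon^{j-i}).$$

So the linear system (6) for $f_1$ can be solved with arbitrarily small error. It is therefore solvable, and $f\in F_i$.

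Conversely, look for $p$ in the form

$$p=p_0+\varepsilon^{-J-1}s\,p_1+\varepsilon^{-J-1-i}s^2p_2,\qquad p_j\in I_{n-j}(X).$$

The traces $f,f_1,f_2$ of $p_0,p_1,p_2$ can be prescribed freely. After rescaling, the $2J$ conditions that $p$ vanish on $X_\varepsilon\setminus X$ converge to (6) together with

$$f_2(\xi_j)=0\quad(j<i),\qquad f_1(\xi_i)+f_2(\xi_i)=0\quad(\text{if }i\ge1).$$

The limit conditions are linearly independent because $J\le n-2$. Hence $X_\varepsilon$ is $n$-independent for small $\varepsilon$, and the spaces of solutions $(p_0,p_1,p_2)$ converge. Every $f\in F_i$ occurs in a limit solution, which proves the claim. Since $F_J=\Pi^1_n$, the restricted family has rank $n$ for small $\varepsilon$.

Consider a pivot sequence that occurs for arbitrarily small $\varepsilon$. Along a subsequence the traces of its Newton elements converge to some $r_1,\dots,r_n\in\Pi^1_n$. Each $r_j$ is annihilated by the first $j-1$ pivots, and the $j$-th pivot attains $\max_\varphi|\varphi(r_j)|=1$. In particular $\|r_j\|\le(1-\gamma)^{-1}$, so no member of norm at most $\gamma$ is a pivot. Moreover,

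$$r_j\in F_i\quad\text{whenever }j\le\dim F_i.\tag{8}$$

To see this, approximate a basis of $F_i$ by traces of polynomials satisfying (7). Some combination of them with a unit coefficient vector is annihilated by the first $j-1$ pivots, and its trace stays away from zero. By (P3) the Newton element also satisfies (7), which gives (8).

Now suppose that no $S,\gamma$ have the required property. Then one and the same incorrect pivot sequence occurs, for a fixed $n$, along a sequence with $S\to\infty$ and $\gamma\to0$. Identify polynomials with their value vectors on $T_n$, and pass to a subsequence along which the $r_j$ and $\varphi_*$ converge.

The divided difference coefficients are of order $S^{K-n}$ at the $\tau_j$ and $S^{1-n}$ at the other nodes. Hence in the limit

$$\varphi_*(f)=\pm\sum_{j=1}^K\mu_jf(\tau_j).$$

For $i<K$, the space $F_i$ is spanned by the unit vectors at $-S,\dots,-lS,\tau_1,\dots,\tau_i$, by $\Omega$, and by $S^{1/2}(\xi/S)^j\Omega$, $1\le j\le l$. We may discard the values of the last $l+1$ generators at $-S,\dots,-lS$. All generators then have limits, which are independent since $J+1-K\ge l$. So $F_i$ tends to

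$$\mathbb Rh\oplus G\oplus\operatorname{span}\{e_{\tau_1},\dots,e_{\tau_i}\}.$$

Here $h$ equals $\operatorname{sign}\mu_j$ at $\tau_j$ and zero elsewhere, and $G$ is a space of dimension $2l$ of vectors vanishing at all $\tau_j$.

In the first $2l+1$ steps, (8) gives $r_j\in\beta h+G$ for some $\beta$, with $2|\beta|=|\varphi_*(r_j)|\le1$. Thus no $\tau_i$ is a pivot in these steps. By triangularity these $2l+1$ pivots are independent on $\mathbb Rh\oplus G$. They therefore consist of $\varphi_*$ and $2l$ evaluations that are independent on $G$.

Suppose that $\tau_1,\dots,\tau_{i-1}$ have followed, where $i<K$. The next function $r$ lies in the limit of $F_i$, and its component in $G$ must vanish. It is zero at $\tau_1,\dots,\tau_{i-1}$ and equals $\beta h$ at $\tau_{i+1},\dots,\tau_K$ for some $\beta$. From $\varphi_*(r)=0$ we get

$$|\mu_i||r(\tau_i)|=|\beta|\sum_{j>i}|\mu_j|.$$

As $r\ne0$, we have $\beta\ne0$, and (5) shows that the next pivot is $\tau_i$.

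After $\tau_{K-1}$ has been chosen, $\varphi_*(r)=0$ forces $r(\tau_K)=0$ in every remaining step. So $\tau_K$ is never chosen, and the sequence is the asserted one, a contradiction. ∎

## 4 Worst case sets of influence

Let $d\ge2$ and $q\ge\kappa+2$, and assume that $c_\alpha(0)\ne0$ for some $\alpha\ne0$, so that $b\ne0$. We will build a set of columns with a single linear relation, such that the pivoting rejects a node whose coefficient in the relation is very small.

Identify $\mathbb R^N$ with the function space $V$ that has the orthonormal basis $\|y\|^{-q}p_i(y)$. Then $\langle a(y),\phi\rangle=\phi(y)$ for $\phi\in V$. The subspace

$$V_0=\|y\|^{-q}\,y_1\prod_{j=0}^{\kappa-1}(y_2-jy_1)\;\Pi^d_{q-\kappa-1}\tag{9}$$

consists of the functions vanishing on $\kappa+1$ hyperplanes through the origin, one of which is $H=\{y_1=0\}$. Their numerators vanish to order $\kappa+1$ at the origin, so $b\perp V_0$.

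Choose a set $Y_0$ of nonzero points of these hyperplanes such that $a(Y_0)$ is a basis of $V_0^\perp$. For $\phi\in V$ we have $\|\phi(\cdot/\vartheta)\|=O(\vartheta)\|\phi\|$ as $\vartheta\to0$. Thus bounded data on $\vartheta Y_0$ have interpolants of norm $O(\vartheta)$. Replacing $Y_0$ by a small dilate, we may assume that for all coefficient vectors $\beta$,

$$\zeta\,\Big\|\sum_{y\in Y_0}\beta_ya(y)\Big\|\ge\|\beta\|_1\max_{1/4\le\|x\|\le1}\|a(x)\|,\qquad\zeta:=2^{-N-4}.\tag{10}$$

All other nonzero nodes will satisfy $1/4\le\|x\|\le1$. By (10), the pivoting first takes all of $Y_0$, and then continues with the projections $\bar a(x)$ of $a(x)$ onto $V_0$.

Let $\chi(y)=(y_1/\|y\|)^q$. Take open balls $U_0$ about $e_2/2$ and $U_1$ about $e_1/2$, of radius less than $1/4$, such that

$$|\chi|<\zeta\ \text{ on }U_0,\qquad\chi>3/4\ \text{ on }U_1.\tag{11}$$

In particular, $U_1$ misses both $U_0$ and $H$.

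A *configuration* $(Z,u)$ consists of a finite set $Z\subset U_0$ and a point $u\in U_1$ such that

- the vectors $\bar a(Z)$ are independent and their span contains $\bar a(u)$;
- every run of the pivoting on $\bar a(Z\cup\{u\})$ rejects the same node $o$.

Write the linear relation as $\sum_x\lambda_x\bar a(x)=0$ with $\lambda_u=1$. We call $g=1/|\lambda_o|$ the *gain*. For example, $(\emptyset,e_1/2)$ is a configuration with $o=u$ and $g=1$.

A point $x\in U_0$ is *small* if $\|\bar a(x)\|$ is strictly less than the residual norms of all pivots in all runs. Since $\bar a$ vanishes on $H$, the small points form an open neighborhood of $H\cap U_0$. Adding small points to $Z$, while keeping $\bar a(Z)$ independent, changes neither $o$ nor $g$. We call this *filling*. By (P2), a slight move of $u$ that keeps $\bar a(u)$ in the span also preserves the rejected node, and changes $g$ continuously.

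An affine subspace $E$ is *admissible* if it contains $u$ and meets $H\cap U_0$. A *weight* on $E$ is $\|y\|^{-q}$ times a nonzero polynomial on $E$. Put $V(Z)=\{\phi\in V_0:\phi|_Z=0\}$, and give $V(Z)|_E$ the quotient norm. A finite planar set $X$ is *generic* if it is $n$-independent whenever $\nu_{n,2}\ge|X|$.

The next lemma adds nodes line by line, as in Radon's construction of interpolation sets [10]. We use the same symbol for a line and an affine function defining it.

**Lemma 3.** *Let $k\ge2$, $M\ge1$ and $n\ge K+2M+1$. Let $(Z,u)$ be a configuration with gain $g$, and let $E$ be an admissible plane with*

$$V(Z)|_E=W\,I_n(X),$$

*where $W$ is a weight, $W(u)=0$, and $X\subset E\cap U_0$ is generic with $|X|\le\nu_{n-M-3,2}$. Then, by adding nodes in $E$ and moving $u$ within $E$, one obtains a configuration $(Z',u')$ with gain greater than $2^{Mk^2}g$ and*

$$V(Z')|_E=W'\,I_{n-M-1}(X').$$

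*Here $W'$ is a weight, $W'(u')=0$, and $X'\subset E\cap U_0$ is generic with $|X'|\le|X|+2n$.*

*Proof.* Put $J=n-M-2$ and take $S,\gamma$ from Lemma 2. Let $\gamma'=\gamma/(2\max_{1\le c\le M}\|\Lambda_{n-c}\|)$.

*The base line.* Infinitely many lines of $E$ join $u$ to $H\cap U_0$. Choose one, $\ell_0$, that misses $X$ and on which $W\not\equiv0$. Fill with $n$ small points of $\ell_0$ at which $W\ne0$, and call the enlarged set $Z$ again. Now

$$V(Z)|_E=W\ell_0\,I_{n-1}(X),$$

so the span of $\bar a(Z)$ contains $\bar a(x)$ for all nonzero $x\in\ell_0$.

Choose a small point $x_0\in\ell_0$ with $W(x_0)\ne0$, so close to $H$ that the coefficients of $\bar a(x_0)$ in the basis $\bar a(Z)$ have modulus less than $\gamma'$. Use affine coordinates $(t,s)$ on $E$ with $\ell_0=s$, $x_0=(0,0)$ and $u=(1,0)$.

*The new nodes.* We use small positive parameters $\sigma,\delta,\varepsilon,\eta$, chosen in this order, and positive constants $C_0,\dots,C_{M-1}$ independent of them. Since $W$ has an isolated zero at $u$ on $\ell_0$, there is $t_u>1$, tending to 1 as $\delta\to0$, with

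$$|W(t_u,0)|=C_0\sigma\delta^{n-2}.$$

Put $\theta_c=C_c\sigma^{c+1}/\delta$ for $1\le c<M$ and $\theta_M=0$, and define

$$u'=(t_u,\eta),\qquad\ell_c=s-\eta\Big(\sigma^c+(1-\theta_c-\sigma^c)\frac t{t_u}\Big),\quad1\le c\le M.$$

Then $\ell_c(u')=\eta\theta_c$. At $t=\delta\xi$, the expression in the large parentheses tends, as $\delta\to0$, to $\sigma^c(1+O(\sigma))$.

For $\xi\in T_{n-c}$ let $x_{c,\xi}$ be the point of $\ell_c$ with $t=\delta\xi$, and put $o_c=x_{c,\tau_K}$. Let $o_0=o$, understood as $u'$ if $o=u$.

The set $X'$ will consist of $X$ and $2J$ points near $x_0$ off the line $\ell_0$. Assume for the moment that it is $(n-M)$-independent and that the traces of $I_{n-c}(X')$ fill $\Pi^1_{n-c}$ for $1\le c\le M$. Put

$$Z_0=Z\cup(X'\setminus X),\qquad Z_c=Z_{c-1}\cup\{x_{c,\xi}:\xi\in T_{n-c}\}.$$

For small parameters the lines miss $X'$, and $W\ell_0\cdots\ell_{c-1}$ does not vanish at the $x_{c,\xi}$. By induction, the vectors $\bar a(Z_c)$ are independent and

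$$V(Z_{c-1})|_E=W\ell_0\cdots\ell_{c-1}\,I_{n-c}(X'),\qquad1\le c\le M+1.\tag{12}$$

*Limit functionals.* Let $P_c$ be the orthogonal projection onto $V(Z_{c-1})$. Let $x$ be $u'$ or a node $x_{c',\xi}$ with $c'\ge c$, and let $t_x$ be its abscissa. By (12), as $\eta\to0$ the Gram matrix of the vectors $\eta^{-c}P_c\bar a(x)$ tends to that of the functionals

$$\psi_{c,x}(p)=p(t_x,0)\lim_{\eta\to0}\eta^{-c}(W\ell_0\cdots\ell_{c-1})(x)$$

on $I_{n-c}(X')$, with the norm $\|Ws^cp\|$. This norm is defined on all of $I_{n-c}(X)$ and does not depend on $X'$.

For $c\le M$, regard $\psi_{c,x}$ as a functional of the rescaled trace

$$f(\xi)=(-1)^{c-1}\sigma^{c(c+1)/2}\,W(x_0)\,p(\delta\xi,0),\qquad f\in\Pi^1_{n-c}.$$

In this form it is also independent of $X'$. Write $\leadsto$ for the limit as $\delta\to0$ followed by $\sigma\to0$. For $x=x_{c',\xi}$, the factor multiplying $p(t_x,0)$ tends, as $\delta\to0$, to

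$$W(x_0)\,\sigma^{c'}\prod_{j=1}^{c-1}(-\sigma^j)\,(1+O(\sigma)).$$

Hence

$$\psi_{c,x_{c,\xi}}(f)\leadsto f(\xi),\qquad\psi_{c,x_{c',\xi}}\leadsto0\quad(c'>c).\tag{13}$$

For $x=u'$ the factor is

$$W(t_u,0)\,\theta_1\cdots\theta_{c-1}=\pm C_0\cdots C_{c-1}\,\sigma^{c(c+1)/2}\,\delta^{n-c-1}.$$

Since $\delta^{n-c-1}f(t_u/\delta)$ tends to the leading coefficient of $f$, we can fix $C_0,C_1,\dots$ successively so that

$$\psi_{c,u'}\leadsto\pm g^{-1}|\mu_K|^{c-1}\Lambda_{n-c},\qquad1\le c\le M.\tag{14}$$

*Coefficients of the rejected nodes.* Expand the orthogonal projection of $\bar a(x)$ onto the span of $\bar a(Z_c)$ in this basis, and let $\alpha_c(x)$ be the coefficient at $o_c$. If $o=u$, put instead $\alpha_0(u')=-1$ and $\alpha_0(x)=0$ for all other $x$.

Let $c\ge1$, and let $x$ be $u'$ or a node on a later line. Apply $\eta^{-c}P_c$ to this expansion. Since $P_{c+1}\bar a(x)=O(\eta^{c+1})$, the number $\alpha_c(x)$ has a limit $\alpha_c^0(x)$ as $\eta\to0$. This limit is the coefficient at $o_c$ of $\psi_{c,x}$ in the basis $\psi_{c,x_{c,\xi}}$, $\xi\in T_{n-c}$.

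For $c=0$ and $o\ne u$, the limit $\alpha^0_0(x)$ is the coefficient at $o$ of $\bar a(t_x,0)$ in the basis $\bar a(Z)$. None of these limits depends on $X'$. By (13), (14) and the choice of $x_0$,

$$|\alpha^0_c(u')|\leadsto g^{-1}|\mu_K|^c,\qquad|\alpha^0_c(x_{c',\xi})|<\gamma'\quad(c'>c),\tag{15}$$

where the inequality holds once $\sigma$ and then $\delta$ are small.

Consider the family

$$\varphi_*=-\frac{\psi_{c,u'}}{\alpha^0_{c-1}(u')},\qquad\psi_{c,x}+\alpha^0_{c-1}(x)\,\varphi_*\quad(x=x_{c',\xi},\ c'\ge c).\tag{16}$$

By (5) and (13)–(15), we can fix $\sigma$ and then $\delta$ so that (16) is a $\gamma$-family for every $1\le c\le M$, and $|\alpha_M^0(u')|<g^{-1}2^{-Mk^2}$.

Apply Lemma 2 in the coordinates $(\xi,s)=(t/\delta,s)$, with one $\varepsilon$ for all $c$. Obtain $X'$ from $X_\varepsilon$ by moving its $2J$ new points slightly into generic position. The spaces $I_{n-c}(X')$ vary continuously under this move, so by (P2) the conclusions of Lemma 2 persist. They include the properties of $X'$ assumed above.

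*The pivots.* Put $B_c=(Z_c\cup\{u'\})\setminus\{o_c\}$. We show that, for small $\eta$, the first $|Z_c|$ pivots of $Z_M\cup\{u'\}$ form the set $B_c$.

For $c=0$ use (P2). In the limit $\eta=0$ all new points are small, so the old pivots come first. After that, only the points of $X'\setminus X$ have nonzero residuals.

Assume the assertion for $c-1$. Modulo the span of $\bar a(B_{c-1})$, the remaining columns satisfy

$$\bar a(o_{c-1})\equiv-\frac{P_c\bar a(u')}{\alpha_{c-1}(u')},\qquad\bar a(x)\equiv P_c\bar a(x)+\alpha_{c-1}(x)\,\bar a(o_{c-1}).$$

The spans of $\bar a(B_{c-1})$ and $\bar a(Z_{c-1})$ either coincide or differ by the exchange of $o_{c-1}$ for $u'$. In the second case their angle is $O(\eta)$. Indeed, $P_c\bar a(u')=O(\eta^c)$ and $\alpha^0_{c-1}(u')\ne0$, while the distance from $\bar a(o_{c-1})$ to the span of the rest of $\bar a(Z_{c-1})$ has exact order $\eta^{c-1}$.

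Consequently, the Gram matrix of the residuals multiplied by $\eta^{-c}$ tends to the Gram matrix of (16). By Lemma 2 and (P2), the next $n-c$ pivots are $o_{c-1}$ and all $x_{c,\xi}$ except $o_c$. This proves the assertion.

Finally, $u'\in\ell_M$, so $\bar a(u')$ lies in the span of $\bar a(Z_M)$. Thus $(Z_M,u')$ is a configuration with rejected node $o_M$ and gain $1/|\alpha_M(u')|>2^{Mk^2}g$. By (12), the remaining statements hold with $W'=W\ell_0\cdots\ell_M$. ∎

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $(Z,u)$ be a configuration and $E$ an admissible subspace of dimension $d'\ge2$ with $V(Z)|_E=W\,\Pi^{d'}_n$, where $W$ is a weight and $1\le n\le q$. By adding nodes in $E$ and moving $u$ within $E$, one can reach $V(Z')|_E=\{0\}$ and multiply the gain by at least*

$$2^{\nu_{n,d'}-Cq^{d'-1/2}}.$$

*The last node is added by filling.*

*Proof.* Let $d'=2$. All functions in $V(Z)$ vanish at $u$, so $W(u)=0$. The small points of $E$ form a nonempty relatively open set. Hence filling can always reduce the restricted space to zero. For bounded $q$ this suffices, so let $q$ be large.

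Put $M=\lceil\sqrt q\rceil$. Starting with $X=\emptyset$, apply Lemma 3 with $k=\lfloor\sqrt{n-2M}\rfloor-3$ as long as the current order satisfies $n\ge3q^{3/4}$. We have $K<(k+3)^2\le n-2M$. There are fewer than $\sqrt q$ applications, so both before and after each of them

$$|X|<2q^{3/2}\le\nu_{n-M-3,2}.$$

Thus the hypotheses hold each time, and the restricted space remains nonzero.

One application lowers $\nu_{n,2}$ by at most $(M+1)n$, and raises $\log_2g$ by more than

$$Mk^2\ge M(n-2M-8\sqrt n)\ge(M+1)n-O(q).$$

When the process stops, the remaining $\nu_{n,2}$ is $O(q^{3/2})$. Summing these estimates and finishing by filling proves the case $d'=2$.

For $d'>2$, there are infinitely many admissible hyperplanes of $E$. Choose one on which $W\not\equiv0$ and apply the statement for $d'-1$ to it. This multiplies $W$ by the affine function defining the hyperplane and lowers $n$ by one. Repeat this $n$ times and use $\sum_{j=1}^n\nu_{j,d'-1}=\nu_{n,d'}$. ∎

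It remains to turn the gain into a differentiation error.

**Theorem 1.** *Let $d\ge2$ and $\kappa\ge1$. There are constants $C$ and $q_0$, depending only on $d$ and $\kappa$, such that the following holds for all $q\ge q_0$ and $m\ge\nu+2$. Let $D$ be an operator as in (1) with $c_\alpha(0)\ne0$ for some $\alpha\ne0$. Fix either of the cases $0\notin Y$ and $0\in Y$, and any basis $p_1,\dots,p_N$ for that case.*

*Then there is a set $Y$ of $m$ nodes, with $\max_{y\in Y}\|y\|=1$ and $0<\rho(Y)<\infty$, such that for $f(y)=y_1^q$ and every resolution of ties*

$$\rho(Y^\circ)\ \ge\ \Big|Df(0)-\sum_{y\in Y}w_y^\circ f(y)\Big|\ \ge\ 2^{\nu-Cq^{d-1/2}}\rho(Y).\tag{17}$$

Together with (4), this gives

$$\sup_Y\frac{\rho(Y^\circ)}{\rho(Y)}=2^{(1-o(1))\nu},\qquad q\to\infty,$$

where the supremum is over all $Y$ with $\rho(Y)<\infty$. In particular, the factor in (3) cannot be replaced by $\beta^\nu$ with any fixed $\beta<2$. Since $Y$ has radius one, the theorem also covers monomials scaled by the radius of the set of influence.

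*Proof.* Apply Lemma 4 to the configuration $(\emptyset,e_1/2)$ with $E=\mathbb R^d$, using (9), and omit the last node. As $\nu_{q-\kappa-1,d}=\nu-O(q^{d-1})$, we get a configuration $(Z,u)$ with

$$g\ge2^{\nu-O(q^{d-1/2})},$$

and $V(Z)$ is spanned by one unit vector $\phi$. For large $q$ we have $g>1$, so the rejected node $o$ belongs to $Z$.

The pivots of $Y_0\cup Z\cup\{u\}$ form the set $B=(Y_0\cup Z\cup\{u\})\setminus\{o\}$, and $a(B)$ is a basis of $\phi^\perp$. Extend the relation of the configuration to $\sum_{x\in B\cup\{o\}}\lambda_xa(x)=0$. By (P1) and (10),

$$\lambda_u=1,\quad|\lambda_o|=\frac1g,\quad\|\lambda\|_1\le\frac{2^N}g,\quad\sum_{y\in Y_0}|\lambda_y|\le\frac1{16g}.\tag{18}$$

With (11), this implies

$$\Big|\sum_x\lambda_x\chi(x)\Big|\ge\frac34-\frac1{16}-\frac1{16}>\frac12.\tag{19}$$

Write $b=\sum_{y\in Y_0}v_ya(y)$, and extend $v$ by zero to the other nodes. Multiplying $D$ by a constant, we may assume that $\max_y|v_y|=|v_{y^*}|=1$.

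The function $\phi$ vanishes at $y^*$, $u$ and $e_2/2$, but on no open set. Hence there are points $y^\varepsilon\to y^*$, $u^\varepsilon\to u$ and $x^\varepsilon\to e_2/2$, as $\varepsilon\to0$, with

$$|\phi(y^\varepsilon)|=|\phi(x^\varepsilon)|=\varepsilon,\qquad|\phi(u^\varepsilon)|=2\varepsilon/g.$$

Let $B^\varepsilon$ be $B$ with $y^*,u$ replaced by $y^\varepsilon,u^\varepsilon$. The set $Y$ consists of

- the set $B^\varepsilon$ and the nodes $o$ and $x^\varepsilon$;
- $m-\nu-1$ fixed points of $H$ with norms in $[3/4,1]$, one of them of norm one;
- the origin, in the case $0\in Y$.

By (P2), for small $\varepsilon$ the first $N-1$ pivots form $B^\varepsilon$. Their span has a unit normal $\phi^\varepsilon=\phi+O(\varepsilon)$. If vectors $a^\varepsilon$ converge to $\sum_{x\in B}\beta_xa(x)$, then subtracting the same combination of $a(B^\varepsilon)$ gives

$$\langle a^\varepsilon,\phi^\varepsilon\rangle=\langle a^\varepsilon,\phi\rangle-\beta_{y^*}\phi(y^\varepsilon)-\beta_u\phi(u^\varepsilon)+o(\varepsilon).$$

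For $a(o)$, (18) gives $|\beta_u|=g$ and $|\beta_{y^*}|\le1/16$. For $e_2/2$ and the additional points of $H$, (10) gives $\beta_u=0$ and $\|\beta\|_1\le\zeta$. Therefore, up to $o(1)$, the quantity $|\langle\cdot,\phi^\varepsilon\rangle|/\varepsilon$ is

- equal to $1$ for $b$;
- within $1/16$ of $2$ for $a(o)$;
- within $\zeta$ of $1$ for $a(x^\varepsilon)$;
- at most $\zeta$ for the additional points of $H$.

The last pivot is thus $o$. Its coefficient $T$ in $v^\circ$ satisfies $1/3<|T|<1$. Expanding $b-Ta(o)$ in $a(B^\varepsilon)$, and identifying moved nodes with their limits, we obtain

$$v^\circ=v+T\lambda/\lambda_o+o(1).$$

Since $f(0)=Df(0)=0$ and $\|v\|_1\le N$, it follows from (19) that for small $\varepsilon$

$$\rho(Y^\circ)=\|v^\circ\|_1\ge\Big|\sum_{y\ne0}v_y^\circ\chi(y)\Big|=\Big|Df(0)-\sum_{y\in Y}w_y^\circ f(y)\Big|\ge\frac g6-N.$$

On the other hand, (2) also has a solution supported on $B^\varepsilon\cup\{x^\varepsilon\}$. Its coefficient at $x^\varepsilon$ has modulus less than 2. Its other coefficients differ from $v$ by at most $2\zeta+o(1)$ in the 1-norm. Hence $\rho(Y)\le N+3$, and $\rho(Y)>0$ because $b\ne0$. The lower bound for $g$ now gives (17). ∎

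## References

[1] V. Andrievskii and F. Nazarov. A simple upper bound for Lebesgue constants associated with Leja points on the real line. *J. Approx. Theory*, 275:105699, 2022. arXiv:2111.04607.

[2] L. Chen, Z. Liu, W. He, and B. Dong. Iteris: Agentic research loops for computational mathematics. arXiv:2606.02484, 2026.

[3] O. Davydov. Selection of sparse sets of influence for meshless finite difference methods. arXiv:1908.01567, 2019.

[4] O. Davydov, D. T. Oanh, and N. M. Tuong. Improved stencil selection for meshless finite difference methods in 3D. arXiv:2202.06426, 2022.

[5] O. Davydov and M. Safarpoor. A meshless finite difference method for elliptic interface problems based on pivoted QR decomposition. *Appl. Numer. Math.*, 161:489–509, 2021.

[6] O. Davydov and R. Schaback. Minimal numerical differentiation formulas. *Numer. Math.*, 140(3):555–592, 2018.

[7] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17(4):848–869, 1996.

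[8] W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 9:757–801, 1966.

[9] Y. Maday, N. C. Nguyen, A. T. Patera, and G. S. H. Pau. A general multipurpose interpolation procedure: the magic points. *Commun. Pure Appl. Anal.*, 8(1):383–404, 2009.

[10] J. Radon. Zur mechanischen Kubatur. *Monatsh. Math.*, 52:286–300, 1948.

[11] A. Sommariva and M. Vianello. Computing approximate Fekete points by QR factorizations of Vandermonde matrices. *Comput. Math. Appl.*, 57(8):1324–1336, 2009.
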